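\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hw}{\hat w}
\newcommand{\bw}{\overline{\overline{w}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof that Local-SGD matches mini-batch averaging\\ with large step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Patel and Dieuleveut (2019) gives communication frequencies at which the
Polyak--Ruppert average of Local-SGD satisfies the error bound of mini-batch SGD, up to a constant.
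We give a short, self-contained proof, which compares each phase of the algorithm with noiseless
gradient descent. The quadratic case reduces to a variance identity, and one of its hypotheses turns
out to be unnecessary. In the general case the nonlinear error telescopes. Under the stated hypotheses
of that case, the constant is of order $(L/\mu)^2$, which is best possible. It is absolute under the
fourth moment bound on the noise that the original proof uses.
\end{abstract}

\section{Introduction}

Suppose that $P$ workers minimize a smooth, strongly convex function from noisy gradients. In
\emph{mini-batch averaging} (\textbf{MBA}) they average their models after every step of stochastic
gradient descent (SGD). In \emph{Local-SGD} they average only at the end of each \emph{phase} of
several steps. Longer phases save communication, and the question is how long they can be before
accuracy suffers.

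\citet{PD} answer this question in the theorem of their Section~3.2. With step size $\eta$ and strong
convexity constant $\mu$, phases of length $1/(\mu\eta P)$ are harmless for quadratic functions. For
general functions there is a second limit, which relaxes as the iterates approach the optimum. Their
proof, in Appendices C--F of that paper, follows the mean of the workers at every step (the
\emph{ghost sequence}). It needs an Abel summation in the quadratic case. In the general case it needs
recursions for the dispersion of the workers and for the second and fourth moments of the ghost
sequence.

Here we take one phase at a time. Given its starting point, a phase consists of $P$ independent runs
of SGD. Their average is therefore the gradient descent iterate, plus a small bias with a
\emph{deterministic} bound, plus a centered term whose variance is divided by $P$. This leads to the
following contributions.

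\noindent
1) For quadratic functions the bias vanishes, and one line replaces the Abel summation. The original
restriction on the total number of steps disappears.

\noindent
2) For general functions, one further inequality bounds the distance to the optimum. It uses the
adaptive condition on the phase length exactly as stated.

\noindent
3) The nonlinear part of the error is bounded by a telescoping sum. No fourth moment of the distance
to the optimum is needed.

Section~\ref{sec:setting} gives the setting, related work and assumptions, and
Section~\ref{sec:results} states the results. Appendices~\ref{app:second}--\ref{app:main} contain the
whole proof. Appendix~\ref{app:examples}, which the proof does not use, shows that the constants have
the right form.

\section{Algorithms and setting}\label{sec:setting}

We write $|\cdot|$ for Euclidean and operator norms, and $\|X\|_r=(\E|X|^r)^{1/r}$. The symbols
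$\lesssim$ and $O(\cdot)$ hide absolute constants only. We translate $F:\R^d\to\R$ so that its
minimizer is $w^\star=0$, and put $H=F''(0)$.

\subsection{Local-SGD algorithm}

The algorithm starts from $\hw^0=w_0$ and runs $C$ phases of deterministic lengths $N^1,\dots,N^C$.
In phase $t$, for $1\le p\le P$ and $1\le k\le N^t$,
\[
w^t_{p,0}=\hw^{t-1},\qquad
w^t_{p,k}=w^t_{p,k-1}-\eta\,g^t_{p,k}(w^t_{p,k-1}),\qquad
\hw^t=\frac1P\sum_{p=1}^P w^t_{p,N^t}.
\]
Let $n_t=N^1+\dots+N^t$ and $n=n_C$, so that $T=Pn$ gradients are used. The output is the
Polyak--Ruppert average
\[
\bw=\frac1T\sum_{t=1}^C\sum_{p=1}^P\sum_{k=1}^{N^t}w^t_{p,k}.
\]
MBA with the same budget is the case of $n$ phases of length one.

\subsection{Related Work}

\textbf{Averaged SGD.} Like \citet{PD}, we start from the error decomposition of \citet{PJ} and from
the standard one-step estimate for SGD \citep{BM,NWS}. The variance identity that we use for quadratic
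functions is familiar from model averaging for least squares \citep{Jain}.

\textbf{Local-SGD.} Most analyses use the ghost sequence, from \citet{Stich} to \citet{Patel26}.
\citet{KMR} give a short bound on the distance to the optimum, but at the phase lengths considered
here its noise term exceeds that of MBA by a factor $L/\mu$. They also object that the adaptive
condition of \citet{PD} may be circular; see Remark~\ref{rem:explicit}. \citet{Wood} treat quadratic
functions with arbitrary phase lengths under uniformly bounded variance, which excludes least squares.
\citet{YM} bound function values under third-order smoothness and a uniform fourth moment bound, and
\citet{Li} prove a limit theorem for the averaged iterates. These results do not state the
finite-time bound studied here, and we know of no later proof of it.

\textbf{Iterate bias.} The closest work to our argument is \citet{GYM}. They compare the mean of SGD
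with gradient descent from the same point, and bound the difference after $k$ steps by
$O(M\eta^3k^2\sigma^2)$. That comparison and that estimate are theirs; we reprove the estimate under
our assumptions. \citet{Mangold} also work phase by phase, to study the stationary bias of the
communicated iterates.

\textbf{Other tools.} Summing a quantity along a trajectory by means of a potential is the drift
method \citep{MT}. To build our potential we apply the inequality of \citet{Glaeser} to a Bregman
divergence. \citet[Appendix~B]{Bach} has a related bound on the linearization error of the gradient,
under self-concordance. Inequality~\eqref{eq:L4} below is the $2$-smoothness of $L^4$
\citep{Pinelis}, with a weaker constant.

\subsection{Assumptions}

We keep the labels of \citet{PD}. The noise is
$\xi^t_{p,k}=g^t_{p,k}(w^t_{p,k-1})-F'(w^t_{p,k-1})$, and $g$ denotes any of the $g^t_{p,k}$.
\begin{description}\setlength{\itemsep}{0pt}
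\item[A1] $F$ is $\mu$-strongly convex, with $\mu>0$.
\item[A2] $F$ is of class $C^3$, with $|F''|\le L$ and $|F'''|\le M$ everywhere.
\item[Q1] $F(w)=\frac12\ip{w}{Hw}$ with $0\prec\mu I\preceq H\preceq LI$. Then A1 and A2 hold with $M=0$.
\item[A3] The $g^t_{p,k}$ are i.i.d.\ random fields with mean $F'$.
\item[A4] $\E[\,|\xi^t_{p,k}|^2\mid\text{past}\,]\le\sigma^2$.
\item[A5] Almost surely, $|g(w)-g(w')|^2\le L\ip{g(w)-g(w')}{w-w'}$ for all $w,w'$.
\item[A6] $\E|g(0)|^4\le\sigma^4$.
\end{description}
A4 is written in the conditional form in which \citet{PD} apply it. They call its constant
$\sigma_\infty$; we never use A4 and A6 together, so one letter suffices. Their proof for general
functions (their Appendix~D.2) also invokes A5, which we will not need there, and the fourth moment
version of A4:
\begin{description}
\item[A4$'$] $\E[\,|\xi^t_{p,k}|^4\mid\text{past}\,]\le\sigma^4$.
\end{description}

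\textbf{Learning rate.} The theorem concerns the finite horizon (FH) setting: $\eta$ is constant, may
depend on $n$, and satisfies $2\eta L\le1$. We abbreviate
\[
q=1-\eta\mu,\qquad \kappa=\frac L\mu,\qquad D=|w_0|,\qquad
s=\frac{\eta\sigma^2}{\mu P},\qquad U=\frac{D^2}{\eta\mu n}+s .
\]
Thus $s$ is the noise level of MBA, and $U$ bounds the mean of $q^mD^2+s$ over $0\le m<n$.

\section{Main Results}\label{sec:results}

\textbf{Sketch of the proof.} Let $\delta(w)=F'(w)-Hw$. The update rule can be rewritten as
\[
\eta Hw^t_{p,k}=(I-\eta H)(w^t_{p,k-1}-w^t_{p,k})-\eta\xi^t_{p,k}-\eta\delta(w^t_{p,k-1}).
\]
Summing over $t,p,k$ gives
\begin{equation}\label{eq:PJ}
H\bw=\frac{(I-\eta H)(w_0-\hw^C)}{\eta n}-\Xi-R,\qquad
\Xi=\frac1T\sum_{t,p,k}\xi^t_{p,k},\qquad
R=\frac1T\sum_{t,p,k}\delta(w^t_{p,k-1}).
\end{equation}
Second moments of the iterates control the first two terms (Proposition~\ref{prop:second}). The
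\emph{residual} $R$ is zero for quadratic functions, and is otherwise controlled by
Proposition~\ref{prop:residual}.

\subsection{The bound for MBA, FH setting}

The benchmark is the bound on $\E|H\bw|^2$ that \citet[Proposition~1]{PD} give for $n$ steps of MBA:
\begin{gather*}
\B=\frac{D^2}{\eta^2n^2}\,Q_{bias}
+\frac{\sigma^2}{T}\Big(1+\frac{L^2\eta}{\mu P}+\frac1{\eta\mu n}
+\frac{M^2n\eta^2\sigma^2}{\mu^2P}\Big),\\
Q_{bias}=1+\frac{M^2D^2}{\mu^2}+\frac{L^2\eta}{\mu P}.
\end{gather*}
This is the $Q_{bias}$ derived in their Appendix~F.2. Their main text prints $M^2\eta/\mu$ in place of
$M^2/\mu^2$. With an absolute constant, the printed version fails even for gradient descent
(Appendix~\ref{app:examples}). Expanding the products shows that
\begin{equation}\label{eq:B}
\frac{D^2+s}{\eta^2n^2}+\frac{\sigma^2+L^2U}{T}+M^2U^2\le2\B .
\end{equation}

\subsection{Convergence of Local-SGD, FH setting}

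The theorem has two cases.
\begin{description}\setlength{\itemsep}{0pt}
\item[Case 1.] Q1, A3, A5 and A6 hold, and $N^t\le\dfrac1{\mu\eta P}$ for all $t$.
\item[Case 2.] A1, A2, A3 and A4 hold, and
$N^t\le\min\Big\{\dfrac1{\mu\eta P},\ \dfrac1{\eta PM\,\E|\hw^t|}\Big\}$ for all $t$.
\end{description}

\begin{proposition}[Second order moment]\label{prop:second}
In both cases, for all $t$, $p$ and $0\le k\le N^t$,
\[
\E|\hw^t|^2\le q^{n_t}D^2+3s(1-q^{n_t}),\qquad
\E|w^t_{p,k}|^2\le q^{n_{t-1}+k}D^2+5s .
\]
\end{proposition}

\begin{proposition}[Residual]\label{prop:residual}
In Case 2, $\|R\|_2\lesssim\kappa\big(\frac{D}{\eta n}+\frac{\sigma}{\sqrt T}+Ms\big)$.
If A4$'$ also holds, then $\|R\|_2\lesssim MU$.
\end{proposition}

\begin{theorem}[Local-SGD matches MBA]\label{thm:main}
\leavevmode
\begin{enumerate}\setlength{\itemsep}{0pt}
\item In Case 1, $\E|H\bw|^2\lesssim\B$.
\item In Case 2, $\E|H\bw|^2\lesssim\kappa^2\B$, and this remains true with $Q_{bias}$ replaced by $1$.
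If A4$'$ also holds, then $\E|H\bw|^2\lesssim\B$.
\end{enumerate}
\end{theorem}

\textbf{Interpretation.} Part 1 is the first part of the original theorem, without its hypothesis
$\mu\eta^2n_t=O(1)$. For $\eta=c/\sqrt n$ it allows phases of length $\sqrt T/(c\mu P^{3/2})$, the
saving announced by \citet{PD}.

Part 2 covers both readings of the second part. Its first bound uses exactly the stated hypotheses,
and holds for either version of $Q_{bias}$. Under those hypotheses the factor $\kappa^2$ cannot be
improved, even for MBA itself (Appendix~\ref{app:examples}). Its second bound has an absolute
constant, and assumes less than the original proof does.

That proof also treats the mean distance to the optimum as decreasing, and replaces the expectation of
a product by the product of the expectations (their Appendix~C.4). Neither step is needed here,
because our bound on the bias is deterministic.

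\section{Conclusion}

At communication times, Local-SGD is gradient descent with mini-batch noise and a small bias. The two
limits on the phase length are two bounds on this bias. One keeps the iterates as close to the optimum
as those of MBA, and their geometric mean controls the effect of the bias on the Polyak--Ruppert
average. Like the original theorem, our result is for constant step sizes; we have not treated
decaying ones.

\appendix

\section{The second order moment: proof of Proposition~\ref{prop:second}}\label{app:second}

The gradient step $\Phi(w)=w-\eta F'(w)$ fixes $0$. It is $q$-Lipschitz, since
$0\preceq I-\eta F''\preceq qI$. Fix a phase $t$, drop its index where possible, and let $\E_t$ denote
expectation given the earlier phases. Put
\[
y_k=\Phi^k(\hw^{t-1}),\qquad \eps_{p,k}=w_{p,k}-y_k,\qquad b=\E_t\eps_{1,N},\qquad
\zeta=\frac1P\sum_p(\eps_{p,N}-b).
\]
Given the earlier phases, the $P$ trajectories are i.i.d. Hence
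\begin{equation}\label{eq:phase}
\hw^t=y_N+b+\zeta,\qquad \E_t\zeta=0,\qquad \E_t|\zeta|^2=\frac1P\,\E_t|\eps_{1,N}-b|^2 .
\end{equation}

\subsection{Inner iterations}

In both cases, a step from the current iterate $w$ satisfies, given the past,
\[
\E|w-\eta g(w)|^2\le q|w|^2+2\eta^2\sigma^2 .
\]
Indeed, in Case 2 the left side is at most $|\Phi(w)|^2+\eta^2\sigma^2$. In Case 1, A5 and A6 give
\begin{equation}\label{eq:g}
\E|g(w)|^2\le2\E|g(w)-g(0)|^2+2\sigma^2\le2L\ip{w}{F'(w)}+2\sigma^2,
\end{equation}
so the left side is at most $|w|^2-\eta\ip{w}{F'(w)}+2\eta^2\sigma^2$, and strong convexity applies.
Iterating,
\begin{equation}\label{eq:worker}
\E_t|w_{p,k}|^2\le q^k|\hw^{t-1}|^2+2Ps(1-q^k).
\end{equation}
Since $P(1-q^k)\le P\eta\mu N\le1$, the second bound of the proposition follows from the first. The
first follows by induction once we show that
\begin{equation}\label{eq:goal}
\E|\hw^t|^2\le q^N\,\E|\hw^{t-1}|^2+3s(1-q^N).
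\end{equation}

\subsection{Quadratic functions}

In Case 1, $\Phi$ is linear, so $\E_tw_{1,N}=y_N$ and $b=0$. By \eqref{eq:phase} and \eqref{eq:worker},
\[
\E_t|\hw^t|^2=\Big(1-\frac1P\Big)|y_N|^2+\frac1P\,\E_t|w_{1,N}|^2\le q^N|\hw^{t-1}|^2+2s(1-q^N),
\]
which gives \eqref{eq:goal}.

\subsection{General functions}

In Case 2, let $u=u_t=\eta^2\sigma^2N/P=\eta\mu Ns$, so that $Pu\le s$. We have
\begin{equation}\label{eq:eps}
\eps_{p,k+1}=\big[\Phi(y_k+\eps_{p,k})-\Phi(y_k)\big]-\eta\xi_{p,k+1},\qquad\eps_{p,0}=0 .
\end{equation}
The bracket has norm at most $|\eps_{p,k}|$ and the noise is centered given the past, so
\begin{equation}\label{eq:var}
\E_t|\eps_{p,k}|^2\le k\eta^2\sigma^2\le Pu,\qquad \E_t|\zeta|^2\le u .
\end{equation}
By Taylor's formula, the bracket is within $\frac12\eta M|\eps_{p,k}|^2$ of
$(I-\eta F''(y_k))\eps_{p,k}$. Since $y_k$ is determined by the earlier phases, this gives
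$|\E_t\eps_{p,k+1}|\le|\E_t\eps_{p,k}|+\frac12M\eta^3\sigma^2k$. Thus, for $k\le N$,
\begin{equation}\label{eq:bias}
|\E_t\eps_{p,k}|\le\beta=\beta_t:=\tfrac14M\eta^3\sigma^2N^2=\tfrac14\eta PMN\,u .
\end{equation}
In particular $|b|\le\beta$. With $\lambda=M/\mu$, the two conditions on $N$ give
\begin{equation}\label{eq:beta}
\beta\le\lambda u/4,\qquad \beta\,\E|\hw^t|\le u/4 .
\end{equation}
Now $|\hw^t|^2\le|\hw^t-b|^2+2\ip{\hw^t}{b}\le|y_N+\zeta|^2+2\beta|\hw^t|$. Therefore
\begin{equation}\label{eq:rec}
\E|\hw^t|^2\le q^N\,\E|\hw^{t-1}|^2+u+2\beta\,\E|\hw^t|\le q^N\,\E|\hw^{t-1}|^2+\tfrac32u .
\end{equation}
Finally, $\eta\mu N\le1$ implies $q^N\le(1+\eta\mu N)^{-1}\le1-\eta\mu N/2$. So $u\le2s(1-q^N)$, and
\eqref{eq:goal} follows. \qed

\begin{remark}[An explicit schedule]\label{rem:explicit}
In Case 2, one may replace $\E|\hw^t|$ by $\sqrt{\rho_t}$, where $\rho_t=q^{n_t}D^2+3s$. Indeed,
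suppose that $\E|\hw^{t-1}|^2\le\rho_{t-1}$, and let $A=q^N\rho_{t-1}+u$ and $a=\|\hw^t\|_2$. The first
inequality in \eqref{eq:rec} gives $a^2\le A+2\beta a$, while the modified condition gives
$\rho_t\ge A+2\beta\sqrt{\rho_t}$. Hence $a\le\sqrt{\rho_t}$, and by induction the original condition
holds.
\end{remark}

\section{The residual: proof of Proposition~\ref{prop:residual}}\label{app:residual}

We may assume $M>0$, since otherwise $\delta=0$.

\subsection{A potential for gradient descent}

Define
\[
h(r)=\min\{\lambda r,\sqrt{\lambda r},\kappa\},\qquad \psi(w)=8\int_0^{|w|}h(r)\,dr .
\]

\begin{lemma}\label{lem:psi}
The function $\psi$ is convex, $|\psi'(w)|=8h(|w|)$, and $\psi'$ is $8\lambda$-Lipschitz. For all $w$,
\[
\eta|\delta(w)|\le\psi(w)-\psi(\Phi(w)).
\]
\end{lemma}

\begin{proof}
The function $h$ is nondecreasing and $\lambda$-Lipschitz, with $h(0)=0$. This gives the first two
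claims. It also gives the third, because for unit vectors $e,e'$,
\[
|h(r)e-h(r')e'|^2=(h(r)-h(r'))^2+h(r)h(r')|e-e'|^2\le\lambda^2|re-r'e'|^2 .
\]
Let $r=|w|>0$ and $\gamma=\ip{w}{F'(w)}/r$, so that $\mu r\le\gamma\le Lr$. By convexity,
\[
G(z)=F(z+w)-F(z)-\ip{F'(z)}{w}
\]
is nonnegative, and $G(0)\le r\gamma$. Moreover $G'(0)=\delta(w)$, and
$G''(z)=F''(z+w)-F''(z)-F'''(z)[w]$ has norm at most $2Mr$. So
$0\le r\gamma+\ip{\delta(w)}{z}+Mr|z|^2$ for every $z$, and minimizing over $z$ yields
$|\delta(w)|^2\le4Mr^2\gamma$. By A2 we also have $|\delta(w)|\le Mr^2$ and $|\delta(w)|\le Lr$.
Replacing one factor $r$ by $\gamma/\mu$ in each of these three bounds, we get
\[
|\delta(w)|\le2\gamma h(r).
\]
Next, a convex $L$-smooth function minimized at $0$ satisfies $|F'(w)|^2\le L\ip{w}{F'(w)}$
\citep[Theorem~2.1.5]{Nes}. Hence $|\Phi(w)|^2\le r^2-\eta r\gamma\le(r-\eta\gamma/2)^2$. On the
interval $[r-\eta\gamma/2,r]\subset[r/2,r]$ we have $h\ge h(r)/2$. Thus
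$\psi(w)-\psi(\Phi(w))\ge2\eta\gamma h(r)$.
\end{proof}

\subsection{Summing over the phases}

For phase $t$, set
\[
K_t=\psi(y_N+\zeta)-\psi(y_N),\qquad
\Delta_t=\frac\eta P\sum_p\sum_{k=0}^{N-1}\big(\delta(w_{p,k})-\delta(y_k)\big).
\]
The phase contributes $\eta\sum_{k<N}\delta(y_k)+\Delta_t$ to $\eta nR$. By Lemma~\ref{lem:psi}, the
first of these two terms has norm at most $\psi(\hw^{t-1})-\psi(y_N)$. By convexity,
$\psi(y_N)+K_t=\psi(\hw^t-b)\ge\psi(\hw^t)-\beta_t|\psi'(\hw^t)|$. The values $\psi(\hw^t)$ telescope,
and $\psi\ge0$, so
\begin{equation}\label{eq:tele}
\eta n|R|\le\psi(w_0)+\sum_t\beta_t|\psi'(\hw^t)|+\Big|\sum_tK_t\Big|+\Big|\sum_t\Delta_t\Big| .
\end{equation}
We bound each term in $L^2$, using $\sum_tu_t=\eta\mu ns$, that is, $\lambda\sum_tu_t=\eta nMs$.

For the second term, the square root in $h$ and the two bounds \eqref{eq:beta} give
\[
\beta_t^2\,\E|\psi'(\hw^t)|^2\le64\lambda\beta_t\cdot\beta_t\E|\hw^t|\le4\lambda^2u_t^2 .
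\]
So this term has norm at most $2\eta nMs$, which suits both claims. For the last two terms we use the
Taylor expansions
\begin{align}
K_t&=\ip{\psi'(y_N)}{\zeta}+O(\lambda|\zeta|^2),\label{eq:K}\\
\delta(w_{p,k})-\delta(y_k)&=(F''(y_k)-H)\eps_{p,k}+O(M|\eps_{p,k}|^2),\label{eq:Delta}
\end{align}
where $|F''(y_k)-H|\le\min\{L,M|y_k|\}$.

\paragraph{Under A4.}
The maps $\psi$ and $\delta$ are Lipschitz with constants $8\kappa$ and $L$. Hence
$\psi(w_0)\le8\kappa D$ and, by \eqref{eq:var} and $\eta N\le1/(\mu P)$,
\[
\|K_t\|_2\le8\kappa\sqrt{u_t},\qquad \|\Delta_t\|_2\le\eta NL\sqrt{Pu_t}\le\kappa\sqrt{u_t}.
\]
The expansions, together with \eqref{eq:var}--\eqref{eq:beta}, give
\[
|\E_tK_t|\lesssim\lambda u_t,\qquad |\E_t\Delta_t|\lesssim\eta N(L\beta_t+MPu_t)\lesssim\kappa\lambda u_t .
\]
For $Z_t=K_t$ or $Z_t=\Delta_t$, the differences $Z_t-\E_tZ_t$ are orthogonal. Therefore
\[
\Big\|\sum_tZ_t\Big\|_2\lesssim\kappa\lambda\sum_tu_t+\kappa\Big(\sum_tu_t\Big)^{1/2}
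=\kappa\eta n\Big(Ms+\frac\sigma{\sqrt T}\Big),
\]
and \eqref{eq:tele} gives the first claim.

\paragraph{Under A4$'$.}
If $\E[Y\mid X]=0$, then
\begin{equation}\label{eq:L4}
\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2 .
\end{equation}
To see this, take expectations in $|X+Y|^4\le|X|^4+4|X|^2\ip XY+8|X|^2|Y|^2+3|Y|^4$ and use
Cauchy--Schwarz. Apply \eqref{eq:L4} along \eqref{eq:eps}, and then to the $P$ summands of $\zeta$.
This gives $\|\eps_{p,k}\|_4^2\le4Pu_t\le4s$ and $\|\zeta\|_4^2\le64u_t$. The three remaining terms of
\eqref{eq:tele} are now each $O(\eta nMU)$ in $L^2$:
\begin{itemize}
\item $\psi(w_0)\le4\lambda D^2\le4\eta nMU$.
\item In \eqref{eq:K}, the error terms contribute $O(\lambda\sum_tu_t)=O(\eta nMs)$. The linear terms
are orthogonal, and Proposition~\ref{prop:second} gives $\E|y_N|^2\le D^2+3\eta\mu ns\le3\eta\mu nU$.
So their sum has squared norm at most $64\lambda^2\cdot3\eta\mu nU\sum_tu_t\lesssim(\eta nMU)^2$.
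\item By \eqref{eq:var}, the right side of \eqref{eq:Delta} has norm
$\lesssim M(\|y_k\|_2\sqrt s+s)\lesssim M(\E|y_k|^2+s)$. Proposition~\ref{prop:second} gives
$\E|y_k|^2\le q^{n_{t-1}+k}D^2+3s$. Hence $\sum_t\|\Delta_t\|_2\lesssim\eta nMU$.
\end{itemize}
This proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We bound the three terms of \eqref{eq:PJ}. By Proposition~\ref{prop:second}, the first has mean square
$\lesssim(D^2+s)/(\eta n)^2$. The noises are pairwise orthogonal, so $\E|\Xi|^2\le\sigma^2/T$ in
Case~2. In Case~1, \eqref{eq:g} and Proposition~\ref{prop:second} give
\[
\E|\Xi|^2\le\frac1{T^2}\sum_{t,p,k}\big(2\sigma^2+2L^2\,\E|w^t_{p,k-1}|^2\big)
\le\frac{2\sigma^2+10L^2U}{T}.
\]
Finally, $R=0$ in Case~1, and Proposition~\ref{prop:residual} bounds $R$ in Case~2. All three bounds of
the theorem now follow from \eqref{eq:B}. Under A4 alone, only the terms $(D^2+s)/(\eta n)^2$,
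$\sigma^2/T$ and $M^2s^2$ have appeared, so $Q_{bias}$ can be replaced by $1$. \qed

\section{Two examples on the constants}\label{app:examples}

Take $d=P=N^t=1$, so that Local-SGD and MBA coincide. Let $F'(w)=w+(L-1)\arctan w$ with $L\ge2$. Then
$\mu=1$, $H=\kappa=L$, and we may take $M=L$. Let $\eta=1/n$ with $n\ge16L^2$, and let the noise
$\xi_t$ be additive and i.i.d. Compare $\hw^t$ with the linear recursion
$z_t=(1-\eta)z_{t-1}-\eta\xi_t$, $z_0=w_0$, and let $\bar z$ be the mean of $z_1,\dots,z_n$. Since
$|\arctan|\le2$, we always have $|\bw-\bar z|\le2L$. Also $(1-\eta)^t\ge1/4$ for $t\le n$.

\paragraph{The printed $Q_{bias}$ does not allow an absolute constant.}
Take no noise and $w_0=D=16L$. Then $|\hw^t|\le D$, so Case~2 and A4$'$ hold. We have
$\bw\ge D/4-2L=D/8$, and thus $|H\bw|^2\ge\kappa^2D^2/64$. With $M^2\eta/\mu$ in place of $M^2/\mu^2$,
the bound $\B$ would tend to $D^2$ as $n\to\infty$.

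\paragraph{Under A4 alone, the factor $\kappa^2$ is necessary.}
Take $w_0=0$. Let $\xi_t=\pm\theta^{-1/2}$ with probability $\theta/2$ each, and $\xi_t=0$ otherwise,
so that $\sigma=1$. By \eqref{eq:worker}, $\E|\hw^t|^2\le2\eta$, so Case~2 holds. Here $\B\le4/n$. We
have $\bw=\bar z$ unless some $\xi_t\ne0$, so $\E|\bw-\bar z|^2\le4L^2n\theta$. On the other hand,
\[
\E\bar z^2=\frac1{n^4}\sum_{m=1}^n\Big(\sum_{i=0}^{m-1}(1-\eta)^i\Big)^2\ge\frac1{48n}.
\]
Hence $\liminf_{\theta\to0}\E|H\bw|^2\ge\kappa^2\B/192$.

\end{document}
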